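# Bound by heterogeneity: worst-case laws for generalization and the price of symmetric similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nurisso et al. showed that a system with finite semantic resolution judges similarity less accurately when its stimuli are unevenly spread. We ask how large this loss can be, and how much of it a better similarity function can recover. In their noise-free threshold model, the two-item accuracy that can be guaranteed on every stimulus space is exactly $35/54$. For arbitrary decreasing functions of distance, the guaranteed $n$-item accuracy tends to $(1+H_n)/(n+1)$ as the noise level $\Delta$ vanishes, where $H_n$ is the harmonic number. General symmetric similarities remove this ceiling, at a price. With $L=\log(1/\Delta)$, their worst-case two-item error is $\Theta(L^{-1/2})$, against $\Theta(L^{-1})$ for asymmetric ones. Log-uniform magnitudes on a line are extremal for all three laws. Finally, symmetry imposes a capacity limit: at small fixed error, the guaranteed number of items is nearly linear in $L$, while without symmetry it is exponential.

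## 1 Introduction

**Background.** In Shepard's account of generalization, similarity decreases with psychological distance [1]. Frankland et al. [2] argued that limited precision then puts generalization in conflict with identification. Nurisso et al. [3] derived this tradeoff in closed form for a threshold similarity function. Their Pareto front is the same on all homogeneous stimulus spaces. On other spaces, a variance term lowers the generalization accuracy. They do not bound this term, or ask whether it survives a change of similarity function.

Uneven density is a familiar difficulty. Human similarity judgments can be asymmetric [4], and Krumhansl [5] related this to local stimulus density. Rank transformations are a standard way to use a limited response range [6]. Local scaling [7] and mutual proximity [8] adapt to density while keeping similarity symmetric. Baron and Darling [9] characterized the systems of neighbour rankings that a symmetric distance can represent with unlimited precision. We know of no earlier work that determines the worst-case cost of symmetry at limited precision.

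**Our contribution.** We let the similarity function be tuned to the stimulus space, and ask what accuracy it can reach on the hardest space. We obtain:

1. The exact two-item answer for the threshold model, with a rule for choosing the resolution;
2. The exact low-noise answer for all decreasing functions of distance, for every number of items;
3. A symmetric similarity whose error vanishes with the noise, uniformly over spaces, with a matching two-item lower bound;
4. An exponential gap in multi-item capacity between symmetric and asymmetric similarity.

## 2 Setup

**Stimulus spaces.** A *space* is a separable metric space $(M,d)$ with a Borel probability measure $\nu$. Write $b_p(\varepsilon)$ for the mass of the closed ball of radius $\varepsilon$ around $p$. Following [3], we assume that distances from each point have a density, so that $b_p$ is absolutely continuous and $b_p(0)=0$. Brackets $\langle\cdot\rangle$ denote averages over $p\sim\nu$. The space is *homogeneous* if $b_p$ does not depend on $p$.

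**Similarity functions.** The noise level is the floor below which similarity cannot fall.

**Definition 1.** A similarity function with noise $\Delta\in(0,1)$ is a measurable map $g:M\times M\to[\Delta,1]$ with $g(x,x)=1$. It is

- *symmetric* if $g(x,y)=g(y,x)$;
- *radial* if it is a non-increasing function of $d(x,y)$;
- *constant* with resolution $\varepsilon$, in the terminology of [3], if it equals $1$ when $d(x,y)\le\varepsilon$ and $\Delta$ otherwise.

Each class contains the next. We write $L=\log(1/\Delta)$. For constant functions we also allow $\Delta=0$.

**Measures of accuracy.** Items $x_1,\dots,x_n$, with $n\ge2$, are drawn independently from $\nu$. Given a probe $p$, the model picks item $i$ with Luce probability [10]
$$D_i=\frac{g(p,x_i)}{\sum_k g(p,x_k)},$$
or uniformly if the denominator vanishes.

In the *similarity test*, $p$ is a further independent draw, and the correct answer is the index $X$ of the nearest item. In the *identification test*, $p$ is one of the items, and the correct answer is that item. The success probabilities are $p_S^n$ and $p_I^n$.

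**Guaranteed accuracy.** For a class $\mathcal C$ of similarity functions, define
$$P^n_{\mathcal C}(\Delta)=\inf_{(M,d,\nu)}\ \sup_{g\in\mathcal C}\ p_S^n .$$
The function $g$ may depend on the space and on $n$. A low value is therefore a limit on representation, which training cannot remove.

## 3 Theoretical results

We begin with an elementary benchmark, in which each probe scores items by their distance rank.

**Proposition 1 (Unrestricted similarity).** *On every space there is a similarity function with*
$$\max(1-p_S^n,\,1-p_I^n)\le \frac{3\log(n+1)}{L}.$$
*It is radial if the space is homogeneous. Conversely, every similarity function on every space has $1-p_S^2\ge 1/(4\lceil L\rceil)$.*

*Proof.* See Appendix A.2. ∎

On a heterogeneous space this function is generally asymmetric, because the rank of $x$ seen from $p$ differs from the rank of $p$ seen from $x$. We now consider the three restricted classes.

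**The threshold model.** Theorem 2 of [3] states that the constant function has
$$p_S^2=\frac12+\frac{1-\Delta}{1+\Delta}\,\big\langle b(\varepsilon)(1-b(\varepsilon))\big\rangle. \tag{1}$$
On a homogeneous space the bracket reaches $1/4$.

**Theorem 1 (Constant similarity).** *For every $\Delta\in[0,1)$,*
$$P^2_{\rm const}(\Delta)=\frac12+\frac4{27}\cdot\frac{1-\Delta}{1+\Delta}.$$
*Every space has a resolution $\varepsilon$ at which a $1/3$-quantile and a $2/3$-quantile of $b_p(\varepsilon)$, $p\sim\nu$, sum to $1$. Any such resolution achieves at least this accuracy.*

*Proof.* See Appendix A.3. ∎

Heterogeneity can thus remove $11/27$ of the best advantage over chance, and no more.

The closest earlier result is the Ahlswede–Katona theorem [11], which maximizes the sum of squared degrees of a graph with a given number of edges. At $\langle b\rangle=1/2$, the optimum identified in [3], it bounds the bracket below by $(2-\sqrt2)/4\approx0.1464$. The sharp constant $4/27\approx0.1481$ comes from adapting the resolution to the distribution of ball masses.

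**Arbitrary generalization gradients.** On any fixed space, a sufficiently steep exponential gradient is almost perfect. This does not hold uniformly over spaces at any positive noise level. Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 2 (Radial similarity).** *For every $n\ge2$ and $\Delta\in(0,1)$,*
$$P^n_{\rm rad}(\Delta)\le\frac{1+H_n}{n+1},\qquad\text{and}\qquad \lim_{\Delta\to0}P^n_{\rm rad}(\Delta)=\frac{1+H_n}{n+1}.$$

*Proof.* See Appendix A.4. ∎

The ceiling is $5/6$ for two items and falls below $1/2$ at six. It holds even if identification is ignored altogether.

**The price of symmetry.** Similarities computed from a shared embedding, such as that of the toy network in [3], are symmetric but need not be radial. Symmetric functions can escape the ceiling of Theorem 2 on every space.

**Theorem 3 (Symmetric similarity).** *On every space there is a symmetric similarity function with*
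$$\max(1-p_S^n,\,1-p_I^n)\le 6\sqrt{\frac{n\log(n+1)}{L}}.$$
*For two items the rate is optimal: if $L\ge1$, then*
$$\frac1{1152\sqrt L}\le 1-P^2_{\rm sym}(\Delta)\le\frac9{\sqrt L}.$$

*Proof.* See Appendix A.5. ∎

The construction is a schedule. Each stimulus grows a ball, one shell at a time. In each round only a fraction $\alpha$ of the stimuli may grow, namely those with the smallest current radii. The similarity of a pair decays exponentially with the round in which both balls first contain the other stimulus. A small $\alpha$ keeps the two endpoints from disturbing each other's rankings, but requires more rounds. Balancing these costs gives the square root.

**Processing many items.** The bound of Theorem 3 deteriorates polynomially with $n$, while that of Proposition 1 deteriorates logarithmically. This difference is unavoidable.

**Theorem 4 (Capacity).** *For every $\delta\in(0,1)$ there is $\eta>0$ such that, for all sufficiently large $n$,*
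$$L\le n^{1-\delta}\quad\Longrightarrow\quad P^n_{\rm sym}(\Delta)\le1-\eta .$$

*Proof.* See Appendix A.6. ∎

The table collects the four regimes. Its last column refers to a fixed error tolerance, sufficiently small in terms of $\delta$.

| Similarity | Worst-case two-item error as $\Delta\to0$ | Guaranteed number of items |
|---|---|---|
| Constant | $\to 19/54$ | none |
| Radial | $\to 1/6$ | none |
| Symmetric | $\Theta(L^{-1/2})$ | $\Omega(L/\log L)$ and $O(L^{1/(1-\delta)})$ |
| Unrestricted | $\Theta(L^{-1})$ | $e^{\Omega(L)}$ |

## 4 Toy space attaining the bounds

The hard instances for Theorems 1–3 are one-dimensional. Let $M_T$ be the interval $[1,e^T]$ with the usual distance and the log-uniform distribution. Its stimuli are $e^{Tu}$, with $u$ uniform on $[0,1]$, and the test asks which of several magnitudes is closest to a given one. A discrete analogue, the powers of two, appears as an example of a ranking system in [9].

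**Proposition 2 (Scale-free magnitudes).** *On $M_T$:*

1. *Every constant function has $\langle b(1-b)\rangle\le\frac4{27}+\frac4T$ and $p_S^n\le\frac3n+\frac{4n}T$.*
2. *Every radial function has $p_S^n\le\frac{1+H_n}{n+1}+\frac{n(L+1)}T$.*
3. *If $L\ge1$ and $T\ge32\sqrt L$, every symmetric function has $1-p_S^2\ge\frac1{1152\sqrt L}$.*

*Proof.* See Appendix A.7. ∎

For large $T$, the distance between two typical magnitudes is close to the larger one. All items below the probe are then nearly equidistant from it, and a radial model must guess among them. Their number is uniform on $\{0,\dots,n\}$, which explains the harmonic sum.

Part 1 also shows that the $1/n$ collapse found in [3] can affect generalization at *every* resolution. On a homogeneous space without noise, by contrast, choosing $b=1/n$ gives $p_S^n\ge(1-1/n)^{n-1}\ge1/e$.

## 5 Discussion

On homogeneous spaces, Proposition 1 shows that functions of distance already achieve the best two-item rate. On heterogeneous spaces, assuming that similarity depends only on distance has two separate costs. A common distance scale for all probes leaves an error that does not vanish uniformly with the noise. A common value for both directions of a pair squares the range $L$ needed for a given two-item error, and reduces capacity exponentially. This gives a reason, based on precision alone, for a system to treat probes and items differently.

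**Limitations.** The results concern the worst case, and we report no experiments. The constants in Theorem 3 are not optimized, and the space behind Theorem 4 is a combinatorial construction. The noise floor applies to the similarity itself. A system that adapts to each probe before noise enters belongs to the unrestricted class.

**Future work.** Three questions remain: (1) whether $M_T$, as $T\to\infty$, is the hardest space for radial functions at each fixed $\Delta$; (2) the exact $n$-item version of Theorem 1; and (3) whether the capacity limit of Theorem 4 occurs in bounded dimension.

## References

[1] R. N. Shepard. Toward a universal law of generalization for psychological science. *Science* 237, 1987.

[2] S. M. Frankland, T. Webb, R. L. Lewis, J. D. Cohen. No coincidence, George: Processing limits in cognitive function reflect the curse of generalization. PsyArXiv, 2021.

[3] M. Nurisso et al. Bound by semanticity: universal laws governing the generalization-identification tradeoff. ICLR 2026. Numbering follows arXiv:2506.14797.

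[4] A. Tversky. Features of similarity. *Psychological Review* 84, 1977.

[5] C. L. Krumhansl. Concerning the applicability of geometric models to similarity data. *Psychological Review* 85, 1978.

[6] S. Laughlin. A simple coding procedure enhances a neuron's information capacity. *Z. Naturforsch. C* 36, 1981.

[7] L. Zelnik-Manor, P. Perona. Self-tuning spectral clustering. NIPS 2004.

[8] D. Schnitzer, A. Flexer, M. Schedl, G. Widmer. Local and global scaling reduce hubs in space. *JMLR* 13, 2012.

[9] J. D. Baron, R. W. R. Darling. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

[10] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[11] R. Ahlswede, G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32, 1978.

[12] N. V. R. Mahadev, U. N. Peled. *Threshold Graphs and Related Topics*. North-Holland, 1995.

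[13] G. Schnitger. On depth-reduction and grates. FOCS 1983, 323–328.

[14] J. Blocki, M. Cinkoske, S. Lee, J. Y. Son. On explicit constructions of extremely depth robust graphs. arXiv:2110.04190.

## A Appendix

### A.1 Technical details

Our assumptions make $\nu$ non-atomic, so every measurable set has measurable subsets of every smaller mass. For each $p$, the rank $u_p(x)=b_p(d(p,x))$ is uniform on $[0,1]$ when $x\sim\nu$. The nearest item is almost surely unique.

We write $h=-\log g\in[0,L]$ and use two consequences of the choice rule. First, since $g(p,p)=1$,
$$1-p_I^n\le(n-1)\,\mathbb E\,g(p,x) \tag{2}$$
for independent $p,x\sim\nu$. Second, if $x$ is the nearest item and $y$ is another item, the conditional error is at least $g(p,y)/(g(p,x)+g(p,y))$. Hence
$$\text{the error exceeds }\tfrac14\text{ if }h(p,y)\le h(p,x)+1,\quad\text{and is at least }\tfrac12\text{ if }h(p,y)\le h(p,x). \tag{3}$$

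### A.2 Proof of Proposition 1

**Lemma 1.** *Let $s>0$ and $\psi(u)=(s+1)\log(1+nu)$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, with minimum $U_X$. Then*
$$\mathbb E\sum_{k\ne X}e^{\psi(U_X)-\psi(U_k)}\le\frac2s,\qquad (n-1)\,\mathbb E\,e^{-\psi(U_1)}\le\frac1s .$$

*Proof.* Direct integration gives $\int_u^1e^{\psi(u)-\psi(v)}\,dv\le(1+nu)/(ns)$. The case $u=0$ proves the second bound. The first expectation is at most
$$n(n-1)\int_0^1(1-u)^{n-2}\,\frac{1+nu}{ns}\,du=\frac2s. \qquad ∎$$

Put $s+1=L/\log(n+1)$. If $s\le2$, the upper bound in the proposition is trivial. Otherwise take $g(p,x)=e^{-\psi(u_p(x))}$, which lies in $[\Delta,1]$ and is radial on a homogeneous space. By Lemma 1 and (2), both errors are at most $2/s\le3/(s+1)$.

For the converse, split $[0,L]$ into $\lceil L\rceil$ intervals of length at most $1$. Given $p$, the values $h(p,x_1)$ and $h(p,x_2)$ fall in the same interval with probability at least $1/\lceil L\rceil$, by Cauchy–Schwarz. Now apply (3). ∎

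### A.3 Proof of Theorem 1

The upper bound follows from (1) and Proposition 2(1) as $T\to\infty$. For the lower bound, put $f_\varepsilon(p)=2b_p(\varepsilon)-1$.

**Existence of the resolution.** Call $q$ a $t$-quantile of $f$ if $\nu(f<q)\le t$ and $\nu(f>q)\le1-t$. Let $\Gamma(\varepsilon)$ be the set of sums of a $1/3$-quantile and a $2/3$-quantile of $f_\varepsilon$. It is a non-empty closed subinterval of $[-2,2]$. Since $f_\varepsilon(p)$ is continuous in $\varepsilon$, Fatou's lemma shows that $\Gamma$ has a closed graph.

Consider the set of $\varepsilon$ for which $\Gamma(\varepsilon)$ meets $[-2,0]$, and the set for which it meets $[0,2]$. Both are closed, and they cover $[0,\infty)$. Both are non-empty, since $f_0=-1$ and $f_\varepsilon\to1$ pointwise as $\varepsilon\to\infty$. By connectedness they intersect, and at a common point $0\in\Gamma(\varepsilon)$. This is the condition in the theorem.

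**Accuracy at this resolution.** Fix any such $\varepsilon$ and write $f=f_\varepsilon$. The two quantiles are $-c$ and $c$ for some $c\ge0$. By non-atomicity, $M$ splits into sets $A,B,C$ of mass $1/3$ with $f\ge c$ on $A$, $f\le-c$ on $B$, and $|f|\le c$ on $C$.

We compare the resolution graph with a threshold graph, a standard device for degree sequences [12]. Let $U(x,y)=1$ if $d(x,y)\le\varepsilon$ and $-1$ otherwise, so that $f(x)=\int U(x,y)\,d\nu(y)$. Let $V(x,y)\in\{\pm1\}$ be the sign of $f(x)+f(y)$. Break ties symmetrically, so that $V=1$ on $A\times(A\cup C)$ and $V=-1$ on $B\times(B\cup C)$. Put $v(x)=\int V(x,y)\,d\nu(y)$. In $L^2(\nu)$,
$$\|f\|^2=\iint U(x,y)\,\frac{f(x)+f(y)}2\le\iint V(x,y)\,\frac{f(x)+f(y)}2=\int fv\le\|f\|\,\|v\|.$$
Hence $\|f\|\le\|v\|$.

Now $v=\frac23(\mathbf 1_A-\mathbf 1_B)+\rho$, where $\rho(x)$ is the integral of $V(x,\cdot)$ over $B$, $A$ or $C$, according as $x$ lies in $A$, $B$ or $C$. Thus $|\rho|\le1/3$, and $\int_A\rho=\int_B\rho$ by the symmetry of $V$. The cross term therefore vanishes, and
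$$\|v\|^2=\frac8{27}+\|\rho\|^2\le\frac{11}{27}.$$
It follows that $\langle b(1-b)\rangle=(1-\|f\|^2)/4\ge4/27$. ∎

### A.4 Proof of Theorem 2

The upper bound is Proposition 2(2) as $T\to\infty$. The lower bound rests on the following count.

**Lemma 2.** *Colour the edges of the complete graph on $n+1$ vertices with integers, so that each colour class is a star. Let $k_v$ be the number of edges at $v$ that carry the smallest colour present at $v$. Then $\sum_v1/k_v\ge1+H_n$.*

*Proof.* A vertex with $k_v\ge2$ is the unique centre of the star of its smallest colour. Such vertices therefore have distinct smallest colours. List them as $v_1,\dots,v_r$ in increasing order of these colours, and let $a=n+1-r$ count the remaining vertices.

If the edge $v_iv_j$ carries the smallest colour of $v_i$, then the smallest colour of $v_j$ is no larger, so $j<i$. Hence $k_{v_i}\le a+i-1$. In particular $a\ge1$, and
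$$\sum_v\frac1{k_v}\ge a+\sum_{i=a}^n\frac1i\ge1+H_n. \qquad ∎$$

Fix a space and an integer $K\ge1$. The distribution function $F(r)=\langle b(r)\rangle$ of $d(x,y)$ is continuous. Hence the colour $c(x,y)=\lceil KF(d(x,y))\rceil$ of a random pair is uniform on $\{1,\dots,K\}$. Take the radial function $g=\Delta^{c/K}$.

Draw $n+1$ independent points. Two given disjoint edges share a colour with probability $1/K$. If $W$ is the indicator of one colour, two applications of Cauchy–Schwarz give the standard bound
$$\iiint W(x,y)W(y,z)W(x,z)\le\Big(\iint W^2\Big)^{3/2}=K^{-3/2}.$$
So a given triangle is monochromatic with probability at most $K^{-1/2}$. A set of edges with no triangle and no two disjoint edges is a star. Lemma 2 therefore applies, except with probability at most $(n+1)^4K^{-1/2}$.

Let each point $v$ serve in turn as the probe. Its nearest item carries its smallest colour, and is chosen with probability at least
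$$\frac1{k_v+n\Delta^{1/K}}\ge\frac1{k_v}-n\Delta^{1/K}.$$
Averaging over $v$ and over the sample gives
$$p_S^n\ge\frac{1+H_n}{n+1}-\frac{(n+1)^4}{\sqrt K}-ne^{-L/K}.$$
With $K=\lceil\sqrt L\rceil$, both corrections vanish as $\Delta\to0$, uniformly over spaces. ∎

### A.5 Proof of Theorem 3

The lower bound on the error is Proposition 2(3). For the upper bound, we show how to make a probe-dependent similarity symmetric.

Suppose that each $p$ has radii
$$0=r_0(p)\le r_1(p)\le\dots\le r_{m-1}(p)<r_m(p)=\infty,$$
measurable in $p$. For $x\ne p$, let $j(p,x)$ be the *shell* containing $x$, that is, the index $i$ with $r_{i-1}(p)<d(p,x)\le r_i(p)$.

**Lemma 3 (Symmetrization).** *For every $\alpha\in(0,1)$ there is a symmetric measurable function $c$, zero on the diagonal, with $j\le c\le m(1+1/\alpha)$ off the diagonal, such that $g=e^{-c}$ satisfies*
$$1-p_S^n\le n\alpha+\mathbb E\sum_{k\ne X}e^{\,j(p,x_X)-j(p,x_k)}.$$

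*Proof.* **The schedule.** Stimuli open their shells in order, in rounds $t=1,2,\dots$. At the start of a round, a stimulus $p$ that has opened $i<m$ shells is *unfinished* and has *current radius* $r_i(p)$.

If the unfinished stimuli have mass at most $\alpha$, let $A_t$ consist of all of them. Otherwise, let $A_t$ be a set of mass $\alpha$ consisting of all unfinished stimuli with current radius below some threshold, and some of those at the threshold. Non-atomicity makes this possible. Each member of $A_t$ then opens its next shell.

A round of the second kind raises the mean number of opened shells by $\alpha$, so there are at most $m/\alpha$ such rounds. After them, every stimulus finishes within $m$ further rounds.

Let $\tau_i(p)$ be the round in which $p$ opens shell $i$. It is strictly increasing in $i$, and $i\le\tau_i(p)\le m(1+1/\alpha)$. For $x\ne y$, define
$$c(x,y)=\max\{\tau_{j(x,y)}(x),\ \tau_{j(y,x)}(y)\}.$$

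**Few stimuli lag behind.** We claim that
$$j(p,x)<i\le m\ \text{ and }\ x\notin A_{\tau_i(p)}\quad\Longrightarrow\quad c(p,x)\le\tau_i(p)-1. \tag{4}$$
Put $t=\tau_i(p)$. Certainly $\tau_{j(p,x)}(p)<t$. Suppose that $\tau_{j(x,p)}(x)\ge t$. Then $x$ is unfinished at the start of round $t$, with current radius at most
$$r_{j(x,p)-1}(x)<d(p,x)\le r_{i-1}(p).$$
The right side is the current radius of $p$, and $p\in A_t$. Hence $x\in A_t$, a contradiction. This proves (4).

**The error.** Put $R=\sum_{l\ne X}e^{c(p,x_X)-c(p,x_l)}$, and let $\xi$ be uniform on $(0,1)$ and independent of everything else. The conditional error is $R/(1+R)\le\min(1,R)$, so $1-p_S^n\le\mathbb P(\xi\le R)$.

For each index $k$, set
$$Z_k=\sum_{l\ne k}e^{-j(p,x_l)},\qquad i_k=\lceil\log(\xi/Z_k)\rceil.$$
Then $i_k\le j(p,x_l)\le m$ for all $l\ne k$, and $i_k$ does not depend on $x_k$.

Write $i=i_X$, and suppose that $i>j(p,x_X)$ and $x_X\notin A_{\tau_i(p)}$. For $l\ne X$,
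$$c(p,x_l)\ge\tau_{j(p,x_l)}(p)\ge\tau_i(p)+j(p,x_l)-i.$$
Together with (4), this gives $R\le e^{i-1}Z_X<\xi$. Consequently $\xi\le R$ forces one of two events:

- **a.** $i_X\le j(p,x_X)$, which means $\xi\le e^{j(p,x_X)}Z_X$. Its probability is at most the expectation in the lemma.
- **b.** For some $k$, $i_k\ge1$ and $x_k\in A_{\tau_{i_k}(p)}$. For fixed $k$, this set has mass at most $\alpha$ and is determined by variables independent of $x_k$. The probability is therefore at most $n\alpha$. ∎

**Choice of parameters.** Put $\lambda=\log(n+1)>1$ and $\theta=\sqrt{n\lambda/L}$. We may assume $\theta\le1/6$, since otherwise the claim is trivial. Take $s=2/\theta$ and $\alpha=3\theta/n\le1/4$.

With $\psi$ as in Lemma 1, let $m=\lceil\psi(1)\rceil\le(s+2)\lambda$, and set $r_i(p)=\sup\{r:\psi(b_p(r))\le i\}$ for $1\le i<m$. Then
$$\psi(u_p(x))\le j(p,x)\le\psi(u_p(x))+1.$$
The function of Lemma 3 satisfies
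$$c\le(s+2)\lambda\Big(1+\frac1\alpha\Big)=\frac23(1+\theta)(1+\alpha)L<L,$$
so $g=e^{-c}$ takes values in $[\Delta,1]$. Lemmas 1 and 3 give
$$1-p_S^n\le n\alpha+\frac{2e}s=(3+e)\theta<6\theta.$$
Since $c\ge j$, Lemma 1 and (2) give $1-p_I^n\le1/s$. For $n=2$, note that $6\sqrt{2\log3}<9$. ∎

### A.6 Proof of Theorem 4

We use Schnitger's depth-robust graphs [13]; see also [14, Section 1]. Isolated vertices are added where needed to obtain every large size.

> For every $\beta\in(0,1)$ there are $\kappa_0,\gamma_0,c_0>0$ such that, for all large $n$, there is a directed acyclic graph on $n$ vertices, of indegree at most $\kappa_0$, in which deleting any set of at most $\gamma_0n$ vertices leaves a directed path of length at least $c_0n^{1-\beta}$.

Take $\beta=\delta/2$, $\gamma=\gamma_0/2$ and $\kappa=2\kappa_0/\gamma$. At most $\gamma n$ vertices have total degree above $\kappa$. Remove all their edges. For large $n$, the resulting graph has degrees at most $\kappa$, and deleting at most $\gamma n$ vertices always leaves a directed path with at least $n^{1-\delta}+2$ edges. Label the vertices $1,\dots,n$ so that edges point towards larger labels.

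**The space.** For $i\ne j$, put $\rho(i,j)=2n+\max(i,j)$ if $i$ and $j$ are adjacent, and $\rho(i,j)=4n$ otherwise. With $\rho(i,i)=0$ this is a metric, since its non-zero values lie in $[2n,4n]$. Let $M=\{1,\dots,n\}\times[0,1)$, with the uniform measure and
$$d((i,a),(j,a'))=\rho(i,j)+|a-a'|.$$
Distances from each point have a density. We call $\{i\}\times[0,1)$ *cell* $i$.

**Symmetry forces many bad comparisons.** Let $g$ be symmetric, with $L\le n^{1-\delta}$. Choose independent uniform points $z_i$ in the cells. Call a two-edge path $i\to j\to k$ *bad* if $h(z_j,z_k)<h(z_j,z_i)+1$, and let $N$ count the bad paths.

Suppose that $N\le\gamma n$. Delete the middle vertices of all bad paths. There remains a directed path with at least $n^{1-\delta}+2$ edges. By symmetry, $h$ assigns one value to each of its edges, and this value rises by at least $1$ from each edge to the next. This contradicts $0\le h\le L$. Hence $N>\gamma n$ always.

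**Bad comparisons cause errors.** For a path $i\to j\to k$, consider the event that the probe is in cell $j$, one item is in cell $i$, one is in cell $k$, and all others avoid cell $j$ and its neighbouring cells. These events are disjoint for different paths. For $n\ge2(\kappa+1)$, each has probability at least
$$\frac{n(n-1)}{n^3}\Big(1-\frac{\kappa+1}n\Big)^{n-2}\ge\frac{e^{-2(\kappa+1)}}{2n}.$$
On this event the item in cell $i$ is nearest: its distance is below $2n+j+1$, and every other distance is at least this value. Conditionally, the probe and the two items are distributed as $(z_j,z_i,z_k)$. By (3),
$$1-p_S^n\ge\frac{e^{-2(\kappa+1)}}{8n}\,\mathbb E N\ge\frac{\gamma\, e^{-2(\kappa+1)}}8=:\eta. \qquad ∎$$

### A.7 Proof of Proposition 2

We identify $e^{Tu}$ with $u\in[0,1]$. Because $e-1>1$,
$$v<u\ \text{ and }\ u'\ge u+1/T\quad\Longrightarrow\quad d(u,v)<d(u,u'). \tag{5}$$
Put $\tilde d(u,v)=e^{T\max(u,v)}$.

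**Lemma 4.** *If $\phi$ is non-decreasing with values in $[0,\Lambda]$, then $\mathbb E|\phi(d(u,v))-\phi(\tilde d(u,v))|\le4\Lambda/T$.*

*Proof.* The event $|u-v|<1/T$ contributes at most $2\Lambda/T$. Outside it, $e^{Tw-1}\le d(u,v)\le e^{Tw}$, where $w=\max(u,v)$ has density at most $2$. The remaining contribution is at most
$$2\int_0^1\big[\phi(e^{Tw})-\phi(e^{T(w-1/T)})\big]\,dw\le\frac{2\Lambda}T. \qquad ∎$$

Below we replace $d$ by $\tilde d$ inside $g$, keeping the true nearest item as the correct answer.

**Constant functions.** Apply Lemma 4 to $\phi(r)=\mathbf 1[r>\varepsilon]$, and let $a$ be $(\log\varepsilon)/T$ clipped to $[0,1]$. Then $\mathbb E\big|b_u(\varepsilon)-a\mathbf 1[u\le a]\big|\le4/T$. Since $b(1-b)$ is $1$-Lipschitz,
$$\langle b(1-b)\rangle\le a^2(1-a)+\frac4T\le\frac4{27}+\frac4T.$$

With $n$ items, the replacement changes some similarity with probability at most $4n/T$. After it, a probe $u>a$ guesses uniformly. A probe $u\le a$ gives similarity $1$ to $k\sim\mathrm{Bin}(n,a)$ items, and succeeds with probability at most $2/(k+1)$. Since $a\,\mathbb E[1/(k+1)]\le1/(n+1)$, the accuracy after replacement is at most $3/n$.

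**Radial functions.** Each $D_i$ is $\frac14$-Lipschitz in each $h(p,x_k)$. By Lemma 4, the replacement changes $p_S^n$ by at most $nL/T$.

The number $k$ of items below the probe $u$ is uniform on $\{0,\dots,n\}$. Except with probability at most $n/T$, no item lies in $[u,u+1/T)$. In that case, if $k\ge1$, the nearest item lies below the probe, by (5). After the replacement these $k$ items have equal similarity, so the nearest is chosen with probability at most $1/k$. Bounding the success probability by $1$ when $k=0$ proves part 2.

**Symmetric functions.** Put $w=\sqrt L$. For $u\in(\frac12,1]$, let $q^-(u)\le q^+(u)$ be the smallest $1/3$- and $2/3$-quantiles of $h(u,v)$, with $v$ uniform on $[0,\frac12]$. Each of the conditions
$$h(u,v)\le q^-(u),\qquad q^-(u)\le h(u,v)\le q^+(u),\qquad h(u,v)\ge q^+(u)$$
holds on a set of $v\in[0,\frac12]$ of Lebesgue measure at least $1/6$. Call $u$ *narrow* if $q^+(u)-q^-(u)<w$, and *wide* otherwise. One of the two types has measure at least $1/4$.

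**a.** Suppose it is the narrow type. For a narrow probe, split the set given by the middle condition into at most $2w$ parts, on each of which $h(u,\cdot)$ varies by at most $1$. Both items land in a common part with probability at least $(1/6)^2/(2w)$. By (3),
$$1-p_S^2\ge\frac14\cdot\frac1{72w}\cdot\frac14=\frac1{1152w}.$$

**b.** Suppose it is the wide type. For wide $u$, let $z(u)$ be the smallest multiple of $w$ exceeding $q^-(u)$. Then $z(u)\le q^+(u)\le L$, so $z$ takes at most $w$ values. By Cauchy–Schwarz, the wide pairs $u<u'$ with $z(u)=z(u')$ have measure at least $1/(32w)$. Discard those with $u'-u<1/T$, which have measure at most $1/(2T)$. A set of measure at least $1/(64w)$ remains.

Take a remaining pair, with common value $z$.

- If $h(u,u')\le z$, use the probe $u$ with items $u'$ and $v\le\frac12$, where $h(u,v)\ge q^+(u)$. By (5), $v$ is nearer, yet $u'$ is at least as similar.
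- If $h(u,u')>z$, use the probe $u'$ with items $u$ and $v\le\frac12$, where $h(u',v)\le q^-(u')$. Now $u$ is nearer, yet $v$ is more similar, because symmetry gives $h(u',u)>z$.

In either case the admissible $v$ have measure at least $1/6$, and the error is at least $1/2$ by (3). Different triples $v<u<u'$ give different trials, and the two items can appear in either order. Therefore
$$1-p_S^2\ge2\cdot\frac1{64w}\cdot\frac16\cdot\frac12=\frac1{384w}.$$
Both cases give part 3. ∎
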